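# A Short Convergence Proof for Saddle Point Perturbation Methods with Nonnegative Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the theorem of Kallio and Ruszczyński on the convergence of perturbation methods for finite convex-concave functions that have a saddle point. It evaluates one affine inequality at two points. The first evaluation controls the iterates and the second controls the directions, so that no Lipschitz theorem for saddle functions is needed. The assumptions are the two original conditions on the perturbations and the nonnegativity of the gaps, which the original proof uses without stating it. An example shows that the theorem fails without this sign condition.

**Key words:** Saddle point, subgradient method, Fejér monotonicity.

## 1. Introduction

Consider closed convex sets $X\subset R^n$ and $Y\subset R^m$ and a function $L:R^n\times R^m\to R$, convex in its first argument and concave in its second. A pair $(x^*,y^*)\in X\times Y$ is a *saddle point* if

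$$L(x^*,y)\le L(x^*,y^*)\le L(x,y^*)\qquad\text{for all }x\in X,\ y\in Y. \tag{1.1}$$

Kallio and Ruszczyński [7] proposed to find such a pair by moving along subgradients taken at perturbed points. Their Theorem 1 asserts that the whole sequence of iterates converges, with no smoothness or strict convexity.

The method was later specialized to differentiable convex programs by Kallio and Rosa [6]. Iusem and Kallio [4] gave an interior point variant, and Chang, Nedić and Scaglione [2] a distributed one. For the general theorem, the shortest earlier proof known to us is the original. It estimates the primal and dual distances separately, adds the estimates, and finds that the ratio of the gap to the length of the direction tends to zero. It then asserts that the directions are bounded. This calls for a separate argument, because they come from subgradients of functions that change at every iteration. The standard justification is the local Lipschitz continuity of saddle functions (Rockafellar [12, Theorem 35.1]). General results on projections onto half-spaces, such as [3, Proposition 2.5], do not remove this step, since they assume that the accumulation points are solutions.

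Our purpose is to obtain both parts of the argument from one inequality. The observation is that the projected direction satisfies a subgradient inequality on the whole cylinder swept out by moving $X\times Y$ parallel to that direction. At a saddle point, this inequality gives the decrease of distance. One unit behind the current iterate, it bounds the direction. The separate primal and dual estimates and the Lipschitz theorem then drop out. Three displayed inequalities replace the eight in [7], and they also prove what is left unproved there: that the directions are nonzero and bounded.

The result is a shorter proof within the Fejér framework of Motzkin and Schoenberg [9] and Polyak [11]. Our estimate (3.2) and the closing subsequence argument are the same as in [7], and the other devices also have precedents. The auxiliary function is that of Nikaidô and Isoda [10], and subgradient projections for functions of this kind were studied by Iusem and Sosa [5]. Subgradient inequalities on the feasible set for projected directions appear in Larsson, Patriksson and Strömberg [8]. Bounding a subgradient by a unit step is standard (see Bauschke and Borwein [1]), as is passing to the supremum of a family of convex functions [12, Theorem 10.6].

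Section 2 recalls the method and Section 3 contains the proof. Section 4 shows that the sign condition holds for all the perturbations proposed in [7] and cannot be omitted in general.

We write $z=(x,y)$ and $Z=X\times Y$, and denote by $[\cdot]_K$ the Euclidean projection on a closed convex set $K$. Two textbook facts of convex analysis are used. First, $[\cdot]_K$ is non-expansive. Second, a finite convex or concave function on a Euclidean space is continuous [12, Corollary 10.1.1], and hence bounded on bounded sets.

## 2. The method

To each $z\in Z$ the perturbation mappings assign nonempty sets $\xi(z)\subset X$ and $\eta(z)\subset Y$. The conditions of [7] are as follows.

**(A1)** The mappings $\xi$ and $\eta$ take bounded subsets of $Z$ to bounded sets.

**(A2)** A point $z\in Z$ is a saddle point whenever there are $z^k=(x^k,y^k)\in Z$, $\xi^k\in\xi(z^k)$ and $\eta^k\in\eta(z^k)$ with $z^k\to z$ and $L(x^k,\eta^k)-L(\xi^k,y^k)\to0$.

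Fix $z^0\in Z$ and $\gamma\in(0,2)$. Iteration $k=0,1,\dots$ has four steps.

**Perturbation.** Select any $\xi^k\in\xi(z^k)$ and $\eta^k\in\eta(z^k)$.

**Stopping test.** Terminate if the *gap* $E_k=L(x^k,\eta^k)-L(\xi^k,y^k)$ is zero.

**Direction finding.** Select a subgradient $L_x$ of $L(\cdot,\eta^k)$ at $x^k$, a supergradient $L_y$ of $L(\xi^k,\cdot)$ at $y^k$, and a closed convex cone $C^k\supset Z-z^k$. Put

$$g^k=(L_x,-L_y),\qquad d^k=[-g^k]_{C^k}.$$

**Update.** Put

$$z^{k+1}=[z^k+\tau_kd^k]_Z,\qquad \tau_k=\gamma E_k/\|d^k\|^2. \tag{2.1}$$

Projection on a product acts on each factor separately. The method of [7] is therefore the case $C^k=C_X^k\times C_Y^k$, where the two cones contain the feasible directions of $X$ at $x^k$ and of $Y$ at $y^k$.

The proof in [7] multiplies inequalities by $\tau_k$, and so takes $E_k\ge0$ for granted. We state this condition explicitly.

## 3. Convergence

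**Theorem 1.** *Suppose that $L$ has a saddle point on $X\times Y$, that (A1) and (A2) hold, and that the gaps $E_k$ are nonnegative. Then the method is well defined, and it either stops at a saddle point or generates a sequence converging to one.*

**Proof.** If $E_k=0$, then $z^k$ is a saddle point, by (A2) applied to a constant sequence. So let $E_k>0$. The convex function

$$f_k(x,y)=L(x,\eta^k)-L(\xi^k,y)$$

has value $E_k$ and subgradient $g^k$ at $z^k$. The vector $d^k$ minimizes $\|g^k+d\|^2$ over $d\in C^k$. If $v\in C^k+Rd^k$, then $d^k+\varepsilon v\in C^k$ for small $\varepsilon>0$, so minimality gives $\langle g^k+d^k,v\rangle\ge0$. With $v=z-z^k$, the subgradient inequality therefore yields

$$f_k(z)\ge E_k+\langle d^k,z^k-z\rangle\qquad\text{for all }z\in Z+Rd^k. \tag{3.1}$$

First take $z=z^*$, any saddle point. Since $f_k(z^*)\le0$ by (1.1), we get $\langle d^k,z^*-z^k\rangle\ge E_k>0$. Hence $d^k\ne0$, the step (2.1) is defined, and

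$$\|z^{k+1}-z^*\|^2\le\|z^k+\tau_kd^k-z^*\|^2\le\|z^k-z^*\|^2-\gamma(2-\gamma)\frac{E_k^2}{\|d^k\|^2}. \tag{3.2}$$

Suppose from now on that the method never stops. By (3.2), $\{z^k\}$ is bounded and $E_k/\|d^k\|\to0$.

Next take $z=z^k-d^k/\|d^k\|$ in (3.1). With $f=\sup_j f_j$, this gives

$$\|d^k\|\le f\bigl(z^k-d^k/\|d^k\|\bigr). \tag{3.3}$$

The convex function $f$ is finite at every $(x,y)$, because $\{\xi^j\}$ and $\{\eta^j\}$ are bounded by (A1), and $L(\cdot,y)$ and $L(x,\cdot)$ are bounded on bounded sets. Thus $f$ is itself bounded on bounded sets. By (3.3), $\{d^k\}$ is bounded, and so $E_k\to0$.

Finally, let $\hat z$ be an accumulation point of $\{z^k\}$. It is a saddle point by (A2), so $\|z^k-\hat z\|$ is non-increasing by (3.2). A subsequence of these distances tends to zero, and therefore $z^k\to\hat z$. □

## 4. Examples of perturbation

The proof above does not depend on this section, which concerns only the sign condition. The gaps are nonnegative whenever

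$$L(\xi,y)\le L(x,y)\le L(x,\eta)\qquad\text{for all }(x,y)\in Z,\ \xi\in\xi(x,y),\ \eta\in\eta(x,y). \tag{4.1}$$

All three rules proposed in [7] have this property. We check the left inequality; the right one is symmetric.

**Example 1:** *Gradient steps*

Let $L$ have $\lambda$-Lipschitz gradients, let $0<\alpha<1/\lambda$, and put $\xi=[x-\alpha\nabla_xL(x,y)]_X$. The optimality condition for this projection gives $\langle\nabla_xL(x,y),\xi-x\rangle\le-\|\xi-x\|^2/\alpha$. Hence

$$L(\xi,y)\le L(x,y)-\Bigl(\frac1\alpha-\frac\lambda2\Bigr)\|\xi-x\|^2\le L(x,y).$$

**Example 2:** *Gap maximization and proximal mappings*

Let $\xi$ minimize $L(\cdot,y)+\frac\rho2\|\cdot-x\|^2$ over $X$, where either $\rho=0$ and $X$ is compact, or $\rho>0$. Comparison with the feasible point $x$ gives $L(\xi,y)\le L(x,y)$.

**Example 3:** *Divergence with negative gaps*

Take $n=m=1$, $X=R$, $Y=\{0\}$ and $L(x,y)=x^2$. The only saddle point is the origin. Let $\xi(x,y)=\{2x\}$, $\eta(x,y)=\{0\}$ and $C^k=R^2$. Condition (A1) is clear, and (A2) holds because the gap at $(x,0)$ is $-3x^2$. For $x^k\ne0$, however, we have $d^k=(-2x^k,0)$ and $\tau_k=-3\gamma/4$, so that

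$$x^{k+1}=\Bigl(1+\frac{3\gamma}{2}\Bigr)x^k.$$

The iterates diverge for every $x^0\neq0$ and every $\gamma\in(0,2)$. Thus (A1) and (A2) alone do not imply convergence, and Theorem 1 of [7] has to be read with the sign condition that its proof uses.

## References

[1] H.H. Bauschke and J.M. Borwein, "On projection algorithms for solving convex feasibility problems," *SIAM Review* 38 (1996) 367-426.

[2] T.-H. Chang, A. Nedić and A. Scaglione, "Distributed constrained optimization by consensus-based primal-dual perturbation method," arXiv:1304.5590 (2013).

[3] P.L. Combettes and J. Eckstein, "Asynchronous block-iterative primal-dual decomposition methods for monotone inclusions," arXiv:1507.03291 (2015).

[4] A.N. Iusem and M. Kallio, "An interior point method for constrained saddle point problems," *Computational and Applied Mathematics* 23 (2004) 1-31.

[5] A.N. Iusem and W. Sosa, "Iterative algorithms for equilibrium problems," *Optimization* 52 (2003) 301-316.

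[6] M. Kallio and C.H. Rosa, "Large-scale convex optimization via saddle point computation," *Operations Research* 47 (1999) 93-101.

[7] M. Kallio and A. Ruszczyński, "Perturbation methods for saddle point computation," Working Paper WP-94-38, IIASA, Laxenburg, 1994.

[8] T. Larsson, M. Patriksson and A.-B. Strömberg, "Conditional subgradient optimization: theory and applications," *European Journal of Operational Research* 88 (1996) 382-403.

[9] T.S. Motzkin and I.J. Schoenberg, "The relaxation method for linear inequalities," *Canadian Journal of Mathematics* 6 (1954) 393-404.

[10] H. Nikaidô and K. Isoda, "Note on non-cooperative convex games," *Pacific Journal of Mathematics* 5 (1955) 807-815.

[11] B.T. Polyak, "Minimization of unsmooth functionals," *USSR Computational Mathematics and Mathematical Physics* 9 (1969) 14-29.

[12] R.T. Rockafellar, *Convex Analysis* (Princeton University Press, Princeton, 1970).
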